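# All or Nothing: Which Policy Values Must Be Represented for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under target coverage, off-policy evaluation is easy when the action values of all policies are linear in known features, and hard when only the target's are. We classify the assumptions in between. Let $\Pi$ be a family of policies, fixed before the features, whose action values are assumed linear. Its *depth* $k$ is the first stage from which this assumption already forces realizability of the full family of its kind. For a deterministic target with coverage constant $C$, the minimax number of trajectories is $C^{a+o(1)}$. The exponent is $a=\max\{1,k-1\}$ for a known logger and $a=\lceil 2^{k-2}\rceil$ for an unknown one. This holds for every family of statewise logger–target mixtures, every family of two-action policies, and every policy family closed under splicing stages. A family therefore permits polynomial-sample evaluation exactly when it is equivalent to the full family after boundedly many stages. One linear constraint on the last decision rule already defeats three-dimensional features at constant coverage. On the positive side, statewise mixtures suffice with an unknown logger, which strictly relaxes replacement realizability.

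## 1 Introduction

Off-policy evaluation (OPE) estimates the return of a target policy from trajectories generated by another policy, the logger. In large state spaces it needs both coverage and a representation assumption. A standard form of the latter names a family $\Pi$ and requires its action values to be linear in known features.

The choice of $\Pi$ matters. The target alone is insufficient (Jia et al., 2024). All policies are sufficient under all-policy coverage and a known logger (Tkachuk et al., 2026). *Safe to Switch* (Anonymous, 2026) shows that target coverage and an unknown logger are enough when all replacement policies are realized. These policies keep the logger's draw or redraw from the target, with probabilities depending on the state and the drawn action. That paper asks which values have to be represented, and it gives a sufficient condition. It does not decide whether even the logger and target together would do.

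We give a necessary and sufficient condition. Some families are small only in appearance, because realizing them forces the features to realize everything. We show that, apart from a bounded number of initial stages, no other family works. Any linear identity among values that holds on $\Pi$ and fails outside it can be converted into a hard evaluation problem.

The paper has three contributions.

**1) A classification with exact exponents.** A single integer, the depth of $\Pi$, determines the coverage exponent for both known and unknown loggers (Theorem 3.1). For mixtures and for two-action policies, the family can be completely arbitrary.

**2) An all-or-nothing law.** Polynomial sample complexity is equivalent to bounded depth (Corollary 3.2). If the guarantee must hold for every deterministic target, this equivalence extends to all policy families over all finite action sets (Theorem 3.3).

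**3) A minimal sufficient assumption.** Replacement probabilities need not depend on the drawn action. Statewise mixtures suffice (Corollary 3.4), and they can need far fewer features (Proposition 5.2).

## 2 From policy families to their depth

**Model and observations.** Fix a horizon $H\ge2$ and a finite action set $\mathcal A\supseteq\{0,1\}$. Let $\mathcal X_1=\{s_1\}$, and let $\mathcal X_2,\dots,\mathcal X_H$ be disjoint infinite sets of possible states. An *instance* consists of a layered MDP with finite layers $\mathcal S_h\subset\mathcal X_h$ and rewards in $[0,1]$, together with a Markov logger $b$. Write $q_h^\pi$, $v_h^\pi$, $d_h^\pi$ and $J(\pi)$ for action values, state values, state occupancies and returns.

The target $e$ is deterministic unless stated otherwise, and actions are labeled so that it always plays $0$. We write $f(s,e)$ for the target average of $f(s,\cdot)$.

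**Assumption 1 (Target coverage).** For all $h,s,a$, we have $d_h^e(s)e_h(a\mid s)\le C\,d_h^b(s)b_h(a\mid s)$.

The learner receives the layers, features $\phi_h:\mathcal S_h\times\mathcal A\to\mathbb R^d$, the bound $C$, and $n$ iid complete logged trajectories. In the *known-logger* model it also receives $b$.

### 2.1 Families and realizability

A *policy family* is any set of Markov policies on $\bigcup_h\mathcal X_h$. A *mixture family* is any set of functions $\kappa:\bigcup_h\mathcal X_h\to[0,1]$, where $\kappa$ names the policy
$$(1-\kappa(s))\,e(\cdot\mid s)+\kappa(s)\,b(\cdot\mid s).$$
The *full family* is the set of all Markov policies in the first case and of all mixtures in the second. Families contain $e$ unless stated otherwise. A family is *splicing-closed* if it is a product $\prod_h\Pi_h$ of sets of stage rules. With two actions, the replacement policies of Anonymous (2026) are exactly the mixtures.

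**Assumption 2 ($\Pi$-realizability).** For every $\pi\in\Pi$ and every $h$, the function $q_h^\pi$ is linear in $\phi_h$ on $\mathcal S_h\times\mathcal A$.

No norm bound is imposed. Let $N(\Pi)$ be the least $n$ with the following property: for all layers and $d$-dimensional features, some estimator is $\varepsilon$-accurate for $J(e)$ with probability at least $1-\delta$ on every instance satisfying both assumptions.

**Definition 2.1 (Depth).** The depth $k(\Pi)$ is the least $k\ge1$ such that, for every instance and all features, $\Pi$-realizability implies that the full family has linear action values at stages $k,\dots,H$.

Since $q_H^\pi$ does not depend on $\pi$, we have $k(\Pi)\le H$. The definition is algebraic and involves neither coverage nor samples.

### 2.2 What one constraint can hide

Suppose there are two actions and every policy in $\Pi$ acts identically at two last-stage states $x$ and $x'$. Let the logger play $1$ at $x$ and $0$ at $x'$. Give the logged actions reward zero and the two unlogged actions reward $\omega\in\{0,1\}$.

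From the uniform law $L$ on $\{x,x'\}$, every policy in $\Pi$ earns $\omega/2$, while the data say nothing about $\omega$. For this family, $L$ is interchangeable with a state that visibly pays $\omega/2$. The features therefore need not distinguish predecessors that lead to one from predecessors that lead to the other. This freedom lets an instance keep the target on covered states without revealing $\omega$.

## 3 Estimator and guarantee

Define
$$a(k)=\begin{cases}\max\{1,k-1\}&\text{for a known logger},\\ \lceil2^{k-2}\rceil&\text{for an unknown logger}.\end{cases}$$

**Theorem 3.1 (Classification).** *Let $\Pi$ be any mixture family, any policy family with $|\mathcal A|=2$, or any splicing-closed policy family. Put $k=k(\Pi)$ and $a=a(k)$.*

*(i) There is a number $c_k$, depending only on $k$, such that for $0<\varepsilon\le1$,*
$$N(\Pi)=\tilde O\big(d\,C^{a}\,(2H/\varepsilon)^{c_k}\big).$$

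*(ii) There are $d_0$, $\varepsilon_0>0$ and $c_0\ge2$, depending only on $\Pi$, such that for $d\ge d_0$, $\varepsilon<\varepsilon_0$, $\delta\le1/4$ and $C\ge32c_0$,*
$$N(\Pi)>\frac1{2c_0}\Big\lfloor\frac{C}{32c_0}\Big\rfloor^{a}.$$
*For splicing-closed families of either kind, one can take $d_0=3$, $\varepsilon_0=1/12$ and $c_0=2$.*

The tilde hides logarithms of the displayed bound and of $1/\delta$. In particular, $\log N(\Pi)/\log C\to a$ as $C\to\infty$, with the other parameters fixed in the range of (ii).

**Corollary 3.2 (All or nothing).** *Take one such family $\Pi^{(H)}$ for each horizon. In either logger model, $N(\Pi^{(H)})$ is bounded by a polynomial in $(H,d,C,1/\varepsilon,\log(1/\delta))$ if and only if $\sup_Hk(\Pi^{(H)})<\infty$.*

Bounded depth gives a polynomial by (i). Unbounded depth gives unbounded degree in $C$ by (ii).

**Theorem 3.3 (Arbitrary policy families).** *Let $\Pi$ be any nonempty policy family of depth $k\ge2$ over any finite action set, not necessarily containing the target. For every deterministic $e$, the family $\Pi\cup\{e\}$ satisfies bound (i) with exponent $a(k)$. For some deterministic $e$, it satisfies bound (ii) with exponent $a(k-1)$.*

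**Corollary 3.4 (Statewise mixtures suffice).** *Let the target be deterministic or stochastic, and let the logger be unknown. Under target coverage and realizability of all statewise mixtures, $\tilde O(CH^{10}d/\varepsilon^3)$ trajectories suffice.*

Table 1: **Complete-trajectory OPE under linear realizability.**

| Result | Policies realized | Coverage | Conclusion |
|---|---|---|---|
| Jia et al. (2024) | Target | All-policy | Exponential lower bound |
| Tkachuk et al. (2026) | All policies | All-policy | Polynomial, known logger |
| Anonymous (2026) | Replacements | Target | Polynomial |
| Corollary 3.4 | Statewise mixtures | Target | Polynomial |
| Theorem 3.1 | Family of depth $k$ | Target | $C^{a(k)+o(1)}$, upper and lower |

**The tests.** The estimator checks candidate instances against a finite collection of statistics. Put
$$\gamma=\frac{\varepsilon}{4H},\qquad\theta=\frac{\gamma}{2H},\qquad t_h=(H-h)\gamma .$$
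Let $\mathcal N_h$ be a sup-norm $(H/n)$-net of the linear functions with range in $[0,H]$. Volume comparison in that norm gives $|\mathcal N_h|\le(3n)^d$.

A *comparison* is a choice of $f_h,f_h'\in\mathcal N_h$ for $h\ge k$ and $g_h,g'_h\in\mathcal N_h$ for $h\le k$. It defines
$$D_h=f_h-f'_h,\qquad\Delta_h=g_h-g_h',\qquad B_h=\{s:D_h(s,e)>t_{h-1}\},$$
$$U=\{s:|g_k(s,e)-f_k(s,e)|>\gamma\},\qquad U'=\{s:|g'_k(s,e)-f'_k(s,e)|>\gamma\}.$$
Its mixture is $\kappa_h=\mathbf 1_{B_h}$ for $h>k$ and $\kappa_h=0$ for $h\le k$. Its residuals are
$$Z_h[x]=x_h(S_h,A_h)-R_h-(1-\kappa_{h+1}(S_{h+1}))\,x_{h+1}(S_{h+1},e)-\kappa_{h+1}(S_{h+1})\,x_{h+1}(S_{h+1},A_{h+1}).$$
Here $x\in\{f,f'\}$ for $h\ge k$ and $x\in\{g,g'\}$ for $h<k$, and terms at stage $H+1$ are zero.

For $h\ge k$, set $V_h=W_h=(D_h(S_h,A_h)-t_h)_+$. For $h<k$, set $V_h=Hu_h$ and $W_h=H\sqrt{u_h}$, where
$$u_h=\prod_{j\le h}\mathbf 1\{A_j=0,\ \Delta_j(S_j,0)>t_{j-1}+2\gamma\}\,\chi(S_j).$$
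For an unknown logger, $\chi=1$. For a known logger, $\chi(s)=\mathbf 1\{b(0\mid s)\ge\tau\}\,\tau/b(0\mid s)$ with $\tau=(\theta/2)^k/C$. If $k\ge2$, also set $u_*=u_{k-1}\mathbf 1\{S_k\in U'\}$ and $W_*=H\sqrt{u_*}$.

The *tests* are the pairs $(X,W)$ of the forms $(V_hZ_h[x],W_h)$, $(W_h^2,W_h)$ and $(W_*^2,W_*)$, over all comparisons.

**Algorithm 1: Evaluation by compatible instances**

1. Set $\ell=\log(8H/\delta)+3dH\log(3n)$ and $\eta=3H\sqrt{\ell/n}$.
2. Call an instance on the given layers a *candidate* if it satisfies Assumption 1, its $q^e$ is linear at all stages, and all its mixture values are linear at stages $k,\dots,H$. If $b$ is known, the candidate must use that logger.
3. Call a candidate *compatible* if every test satisfies $|\mathbb E_nX-\mathbb EX|<\eta\|W\|+\eta^2$. Here $\mathbb E_n$ is the sample mean, while $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ use the candidate's logged law.
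4. Return the supremum of $J(e)$ over compatible candidates, or zero if there are none.

## 4 Why depth determines the sample size

Full proofs are in Sections A to C.

### 4.1 Deferring where two instances disagree

Take two compatible instances and build one mixture for both, working backward. It follows the target unless their action values disagree by more than a threshold, and then it defers to the logger.

Disagreement above the threshold is then passed backward only through logged actions, so it cannot be amplified. The deferral set has small logged mass, and coverage gives it small target mass. The mixture is therefore close to the target in both instances. This argument uses mixture realizability, so it reaches back to stage $k$.

### 4.2 Crossing the first stages

Before stage $k$, only the target's values are available. A disagreement at the root must be tracked forward along logged paths that agree with the target. With a known logger, each stage costs a factor $C$. With an unknown logger, coverage enters through Cauchy–Schwarz, and each stage squares the tracked probability. These two recursions produce the two exponents.

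### 4.3 Turning an identity into a hard instance

A *tail* is an MDP on stages $k,\dots,H$. The next definition extracts what matters in the example of Section 2.2.

**Definition 4.1.** The family $\Pi$ has an *ambiguous tail* at stage $k$, with parameters $d_0$, $\gamma_0>0$ and $c_0\ge2$, if the following holds for every $\zeta\in(0,1/2]$. There are two tails $M^0,M^1$ with common states, logger and $d_0$-dimensional features, and three entry laws $L,G^0,G^1$, such that:

- **(T1)** In $M^\omega$, the features realize $\Pi$, and $v^\pi(L)=v^\pi(G^\omega)$ for all $\pi\in\Pi$.
- **(T2)** Each $v^e(G^j)$ is the same in both tails, and $v^e(G^1)-v^e(G^0)\ge\gamma_0$.
- **(T3)** In both tails, target coverage holds with constant $c_0$ from each $G^j$ and with constant $c_0/\zeta$ from $L$.
- **(T4)** From each entry law, the two logged laws are within $c_0\zeta$ in total variation.

**Proposition 4.2.** *An ambiguous tail at stage $k$ gives bound (ii) with exponent $a(k)$, dimension $\max\{3,d_0\}$ and $\varepsilon_0=\gamma_0/6$.*

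The main work is to obtain such a tail from an arbitrary identity. An identity may involve many stages and coefficients of both signs, and cancellations can send the target into states that the logger must leave unexplored. Section C.2 writes the identity as a sum over paths in a signed graph. It selects a path for which all sign conflicts can be removed, and then realizes the graph as an MDP in which the target action never leads onto that path.

## 5 What the classification allows

Call a family *binary* if it is a mixture family or a two-action policy family. Its members are functions $\kappa$, giving the probability of deferring or of playing action $1$.

A *chain polynomial from stage $h$* is specified by finitely many states at stages $\ge h$, a source $\circ$ at stage $h-1$, a sink $\bullet$ at stage $H+1$, and real weights $m(x,y)$ on pairs of increasing stage. It is
$$p(\kappa)=\sum_{r\ge0}\ \sum_{x_1,\dots,x_r}m(\circ,x_1)\,\kappa(x_1)\,m(x_1,x_2)\cdots\kappa(x_r)\,m(x_r,\bullet),$$
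where the inner sum runs over states of strictly increasing stage.

Say that a set $\Pi_h$ of stage rules *spans* if, on every finite subset of $\mathcal X_h$, its affine hull contains all rules of the full family.

**Proposition 5.1 (Computing the depth).**

*(a) For a splicing-closed family, $k(\Pi)$ is the largest $h\ge2$ at which $\Pi_h$ does not span.*

*(b) For a binary family, $k(\Pi)$ is the largest $h\ge2$ such that a nonzero chain polynomial from stage $h$ vanishes on $\Pi$.*

*In both cases the depth is one if there is no such $h$.*

Table 2: **Depths of some binary families.** The stationary row identifies the sets $\mathcal X_2,\dots,\mathcal X_H$ and assumes $H\ge3$.

| Family | Vanishing polynomial | Depth |
|---|---|---|
| Any finite family, including $\{e,b\}$ | A linear form at stage $H$ | $H$ |
| All mixtures with state-independent weights | $\kappa_H(x)-\kappa_H(x')$ | $H$ |
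| All policies acting alike at two given states of stage $h$ | $\kappa_h(x)-\kappa_h(x')$ | $h$ |
| All stationary policies | $\kappa_{H-1}(x)-\kappa_H(x)$ | $H-1$ |
| All policies leaving $e$ at no more than $j\le H-2$ stages | A product over the last $j+1$ stages | $H-j$ |

The third row shows how abrupt the transition is. Take $C=128$, $d=3$ and $\varepsilon<1/12$. Realizing all policies gives a sample size polynomial in $H$. Tying the decisions at two last-stage states raises it above $2^{H-1}/4$ for a known logger, and above $2^{2^{H-2}}/4$ for an unknown one.

**Proposition 5.2 (Mixtures need fewer features than replacements).** *For every $m\ge3$, there is an instance with $H=2$ and $C=6$ in which one feature realizes all mixtures, while replacement realizability needs at least $m$ features.*

*Proof.* Use $m$ actions. Root action $i$ pays $\mathbf 1\{i=0\}$ and leads to $x_i$. At each $x_i$, action $1$ pays $0$, action $2$ pays $1$, and the others pay $1/2$. The logger is uniform on $\{0,1\}$ at the root and on $\{0,1,2\}$ afterward.

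Every mixture has value $1/2$ at every $x_i$, so $q^e$ serves as the single feature. The replacement policy that keeps only draws of action $2$ at $x_i$ raises the value of root action $i$ by $1/6$ and changes no other root value. These $m$ changes are linearly independent. ∎

## 6 Related work and discussion

**Sufficient conditions.** Weisz et al. (2023) introduced skipping under all-policy realizability, and Tkachuk et al. (2024; 2026) brought it to offline trajectories. Zheng (2026) and Anonymous (2026) give efficient algorithms whose regression means are values of actual policies. Our fallback to the logger comes from this line of work. It is triggered here by disagreement between two hypotheses, which is why statewise mixtures are enough. Building tests from pairs of hypotheses follows Yatracos (1985) and, in offline reinforcement learning, Xie & Jiang (2021).

**Lower bounds.** The hidden marked subsets in Section B come from Foster et al. (2022). The keep-or-resample layers in Section B.2 adapt the replicator of Jia et al. (2024). Liu et al. (2026) prove a trajectory lower bound for optimization under $Q^\star$-realizability and partial coverage. Each of these results concerns one specified representation assumption, whereas Theorem 3.1 ranges over assumptions. The bounds of Foster et al. and Jia et al. hold under all-policy coverage, which our hard instances need not satisfy.

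**Other routes.** Amortila et al. (2026) and Li & Jiang (2026) assume target realizability and use coverage notions based on projected dynamics. Xie et al. (2021) add Bellman completeness to $\Pi$-realizability, and van der Laan & Kallus (2026) model occupancy ratios. The classification shows when some additional ingredient of this sort is unavoidable.

**Scope and further questions.** The family is fixed before the features. Families defined from the features can behave differently: our upper bound uses only mixtures that threshold a linear function of $\phi(s,e)$. The exact exponents concern deterministic targets under target coverage. With three or more actions and one fixed target, we do not classify policy families that lack splicing closure, or subfamilies of action-dependent replacements.

Algorithm 1 is not computationally efficient, and its dependence on $H$ and $\varepsilon$ is worse than that of Anonymous (2026). Whether statewise mixtures admit an efficient $\varepsilon^{-2}$ estimator with an unknown logger is not settled here.

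## Reproducibility statement

Section A proves the upper bounds, Section B proves Proposition 4.2, and Section C constructs the tails. The proofs have not been machine-checked.

## A The upper bound

By Definition 2.1, the true instance is a candidate. This is the only property of $\Pi$ that we use, so the argument also proves the upper bound in Theorem 3.3.

### A.1 Compatible instances

Each test has $0\le W\le H$ and $|X|\le2HW$. There are at most $4H(3n)^{3dH}$ tests. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all of them satisfy
$$|\mathbb E_nX-\mathbb EX|\le2H\|W\|\sqrt{2\ell/n}+\frac{8H^2\ell}{3n}<\eta\|W\|+\eta^2$$
under the true instance. That instance is then compatible.

Compatibility with a given candidate is an open condition on the finite vector of sample means. The output is therefore lower semicontinuous in that vector, and hence measurable.

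It remains to show that any two compatible instances $I,I'$ satisfy $J(e)-J'(e)\le\varepsilon$. Primes denote quantities in $I'$.

Choose a comparison as follows. For $h\le k$, let $g_h,g_h'$ be nearest net points to the two target action-value functions. Then take $h=H,\dots,k$ in turn. The rules $\kappa_{h+1},\dots,\kappa_H$ are already defined, and they determine linear mixture values at stage $h$ in both instances. Let $f_h,f'_h$ be nearest net points to these values, which defines $\kappa_h$. Write $\rho$ for the resulting mixture in either instance.

The test $(W^2,W)$ gives $|\|W\|^2-\|W\|'^2|\le\eta(\|W\|+\|W\|')+2\eta^2$. This forces
$$\big|\|W\|-\|W\|'\big|\le2\eta.\tag{1}$$

The residual of an instance's exact values has mean zero in that instance, given the history through $(S_h,A_h)$. Rounding to the net changes the residual by at most $2H/n\le\eta$. The weight $V_h\le W_h$ is a function of that history. Hence $|\mathbb E\,V_hZ_h[x]|\le\eta\|W_h\|$ for the sequence $x$ belonging to $I$.

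For the sequence $x'$ belonging to $I'$, the same bound holds in $I'$. Compatibility and (1) transfer it to $|\mathbb E\,V_hZ_h[x']|\le3\eta\|W_h\|+6\eta^2$. Thus, in $I$ and symmetrically in $I'$,
$$\big|\mathbb E\,V_h(Z_h[x]-Z_h[x'])\big|\le4\eta\|W_h\|+6\eta^2.\tag{2}$$

### A.2 Stages $k$ through $H$

Fix $h\ge k$ and put $W_{H+1}=0$. Off $B_{h+1}$, we have $D_{h+1}(S_{h+1},e)\le t_h$. On $B_{h+1}$, the residual uses $D_{h+1}(S_{h+1},A_{h+1})\le t_{h+1}+W_{h+1}$. In both cases,
$$Z_h[f]-Z_h[f']\ge D_h(S_h,A_h)-t_h-W_{h+1}.$$
Multiply by $W_h$, then apply (2) and Cauchy–Schwarz:
$$\|W_h\|^2\le\|W_h\|\,(\|W_{h+1}\|+4\eta)+6\eta^2.$$
It follows that $\|W_h\|\le\|W_{h+1}\|+7\eta$, and so $\|W_h\|\le7H\eta$.

On $B_h$, Jensen's inequality shows that the target average of $(D_h-t_h)_+^2$ exceeds $\gamma^2$. Coverage now gives, in both instances,
$$d_h^e(B_h)\le\frac{49CH^2\eta^2}{\gamma^2}\le\frac{\theta\xi}{H},\qquad\text{where }\ \xi:=\frac{13HC\eta^2}{\theta^3}.$$

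The policies $e$ and $\rho$ can be coupled until the first visit to some $B_h$ with $h>k$. Therefore
$$\mathbb E_{s\sim d_k^e}|q_k^e(s,e)-q_k^\rho(s,e)|\le H\sum_{h>k}d_h^e(B_h)\le(H-1)\theta\xi.$$
Both choices of $\eta$ below satisfy $\eta\le\gamma/2$. On $U$, the integrand then exceeds $\gamma/2=H\theta$. Markov's inequality, applied in each instance, gives
$$d_k^e(B_k\cup U)\le\xi,\qquad d_k^{\prime e}(U')\le\xi.\tag{3}$$
Define $O_h=\{s:\Delta_h(s,e)>t_{h-1}+2\gamma\}$. By the triangle inequality,
$$O_k\subseteq B_k\cup U\cup U'.\tag{4}$$

It suffices to prove $s_1\notin O_1$, because then $J(e)-J'(e)\le(H+2)\gamma+\eta\le\varepsilon$.

If $k=1$, choose $n$ so that $\eta^2\le\theta^3/(14HC)$. Then $\xi<1$, and (3) and (4) give $s_1\notin O_1$. This takes $n=\tilde O(CH^{10}d/\varepsilon^3)$. Determinism of $e$ has not been used, so Corollary 3.4 follows.

### A.3 Stages before $k$

Let $k\ge2$. Put $\Lambda=\theta^{2(a-1)}C^{-a}$ for an unknown logger and $\Lambda=(\theta/2)^{k^2}C^{-a}$ for a known one. Choose $n$ so that
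$$\eta^2\le\frac{\theta^4\Lambda}{250H}.\tag{5}$$
This takes $n=\tilde O(dH^4\theta^{-4}\Lambda^{-1})$, which has the form stated in (i).

Suppose for contradiction that $s_1\in O_1$. For $h<k$, define
$$p_h=\mathbb Eu_h,\qquad m_h(s)=\mathbb E[u_h\mathbf 1\{S_{h+1}=s\}].$$
Let $\alpha_h=b(0\mid s_1)\ge1/C$ for an unknown logger and $\alpha_h=\tau^h$ for a known one. The logged probability of a path with all actions zero equals its target probability times $\prod_jb(0\mid s_j)$. Hence
$$m_h\le\alpha_h\,d^e_{h+1}.\tag{6}$$
Put $x_h=p_h/\alpha_h$, so that $x_1=1$.

Whenever $u_h>0$, we have $Z_h[g]-Z_h[g']\ge\gamma-H\mathbf 1\{S_{h+1}\in O_{h+1}\}$. By (2),
$$\gamma p_h-H\,m_h(O_{h+1})\le4\eta\sqrt{p_h}+6\eta^2/H.$$
If $p_h\ge\Lambda$, then (5) gives $\eta\le\gamma\sqrt{p_h}/10$. The right side is then at most $\gamma p_h/2$, so
$$m_h(O_{h+1})\ge\theta p_h.\tag{7}$$
For $h+1<k$, the Markov property gives $p_{h+1}=\sum_{s\in O_{h+1}}m_h(s)\,b(0\mid s)\,\chi(s)$.

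*Unknown logger.* Coverage and (6) give $b(0\mid s)\ge m_h(s)/(\alpha_hC\,d^b_{h+1}(s))$ on the support of $m_h$. By Cauchy–Schwarz, $p_{h+1}\ge m_h(O_{h+1})^2/(\alpha_hC)$. Thus $x_{h+1}\ge\theta^2x_h^2/C$, which yields $x_h\ge(\theta^2/C)^{2^{h-1}-1}$.

*Known logger.* By coverage, the states with $b(0\mid s)<\tau$ have target mass at most $C\tau$. Thus $x_{h+1}\ge\theta x_h-C\tau$, which yields $x_h\ge(\theta/2)^{h-1}$.

In both cases these bounds give $p_h\ge\Lambda$ and $x_h\ge C\Lambda$ for $h\le k-1$. This justifies each successive use of (7), including the last one at $h=k-1$.

Write $\alpha=\alpha_{k-1}$ and $p=p_{k-1}$. We claim $\alpha'\le4\alpha$. The two are equal for a known logger. For an unknown logger, $\alpha=\mathbb Eu_1$ and $\alpha'=\mathbb E'u_1$, so the claim follows from (1) applied to $W_1$.

Equations (3) and (6) in $I'$ give $\mathbb E'u_*\le4\alpha\xi$. Applying (1) to $W_*$ gives $\mathbb Eu_*\le8\alpha\xi+8\eta^2$. Combining (3) through (7), and using $\alpha C\Lambda\le p$ and $\Lambda\le p$,
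$$\theta p\le m_{k-1}(O_k)\le9\alpha\xi+8\eta^2\le\tfrac{117}{250}\theta p+\tfrac{8}{250}\theta p=\tfrac12\theta p.$$
This is a contradiction, and Theorem 3.1(i) follows. ∎

## B Hiding an ambiguous tail

We prove Proposition 4.2. If $k\le2$, then $a=1$ and no tail is needed. Let root action $0$ pay $\omega\in\{0,1\}$ and be logged with probability $1/C$. Let all other rewards vanish, and let later layers be single states at which the logger follows the target. One feature realizes every policy. The two data laws are within $n/C$ in total variation, so $N\ge C/2$.

Now let $k\ge3$. Put $K=\lfloor C/(32c_0)\rfloor$ and $\zeta=K^{-a}/2$. We place $k-1$ reward-free stages before $M^\omega$. Each layer $2,\dots,k-1$ contains $M$ *interior* states, of which a hidden subset is *marked*. The integer $M$ is a large multiple of $2K^a$.

### B.1 Unknown logger

Add two relay states to each of these layers, leading under all actions toward $G^0$ and $G^1$. Before stage $k$, "entering $G^j$" means moving to its relay, and "entering $L$" means moving to a uniform interior state.

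Root action $0$ enters $L$. Other root actions enter $G^0$ or $G^1$ with equal probability. The logger is uniform on $\{0,1\}$ at the root and plays $0$ at the relays. Define
$$\beta_h=\tfrac12K^{-2^{h-2}},\qquad p_h=2^{-h-1},\qquad \sigma_h=\prod_{t=h}^{k-1}(1-2p_t)\ge\tfrac12 .$$
Note that $\beta_k=\zeta$. Mark a fraction $\beta_h$ of the interior states at stage $h$.

Let $\mathrm{Exit}(z)$ enter $G^\omega$ with probability $(1+z)/2$ and $G^{1-\omega}$ otherwise. The interior transitions at stage $h$ are as follows.

| State and action | Enters $L$ with probability | Otherwise |
|---|---|---|
| Any state, action $\ne0$ | $1-2p_h$ | $\mathrm{Exit}(0)$ |
| Marked, action $0$ | $1-p_h$ | $\mathrm{Exit}(-\sigma_{h+1})$ |
| Unmarked, action $0$ | $0$ | $\mathrm{Exit}(\sigma_h)$ |

The logger plays $0$ at marked states. At unmarked states it plays $0$ with probability
$$z_h=\frac{\beta_hp_h}{(1-\beta_h)(1-2p_h)}\in[\beta_hp_h,1],$$
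and $1$ otherwise.

**Realizability.** Fix $\pi\in\Pi$. Put $v_j=v^\pi(G^j)$, $\bar v=(v_0+v_1)/2$ and $u=(v_\omega-v_{1-\omega})/2$. Then $\mathrm{Exit}(z)$ has value $\bar v+zu$. By (T1), entering $L$ at stage $k$ has value $\bar v+\sigma_ku$, where $\sigma_k=1$.

Since $\sigma_h=(1-2p_h)\sigma_{h+1}$, backward induction shows that all three rows of the table have value $\bar v+\sigma_hu$. Indicators of the interior and of the two relays therefore realize $\pi$, and two action indicators suffice at the root. These features do not depend on $\omega$ or on the marks. By (T2), the two target returns differ by at least $\sigma_2\gamma_0\ge\gamma_0/2$.

**Coverage.** From the interior, the logger enters $L$ again with probability
$$\beta_h(1-p_h)+(1-\beta_h)(1-z_h)(1-2p_h)=1-2p_h.$$
It therefore has mass at least $1/4$ on each of $L,G^0,G^1$ at every stage from $2$ to $k$. The target's mass on $L$ at stage $h$ is at most
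$$\prod_{t=2}^{h-1}\beta_t=2^{3-h}K\beta_h .$$
Interior ratios are thus at most $4\cdot2^{3-h}K/p_h=64K$. Root and relay ratios are at most $4$.

At stage $k$, the target enters $L$ with probability at most $K\zeta$. By (T3), ratios in the tail are at most $4c_0K$. All these bounds are at most $C$.

**The logged prefix.** Under logged action $0$, the exit probability to $G^\omega$ minus that to $G^{1-\omega}$ equals
$$-\beta_hp_h\sigma_{h+1}+(1-\beta_h)z_h\sigma_h=0.$$
Exits under action $1$ are also balanced, and a fresh mark is drawn at each stage. So, once the identities of interior states are erased, the law of the logged prefix and its entry label does not depend on $\omega$. By (T4), the erased trajectory laws are within $c_0\zeta$.

### B.2 Known logger

Use only interior states, and mark half of each layer. At stages $1,\dots,k-1$, the logger plays $0$ with probability $1/(2K)$ and $1$ otherwise.

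At stages $h\le k-2$, action $0$ moves to a uniform state with the same mark, where the root counts as unmarked. Other actions move to a uniform state. At stage $k-1$ the transitions are:

- action $0$ at an unmarked state enters $\frac23G^\omega+\frac13G^{1-\omega}$;
- action $0$ at a marked state enters $\frac23L+\frac13G^{1-\omega}$;
- every other action enters $\frac13(L+G^0+G^1)$.

By (T1), these three laws have the same value for every $\pi\in\Pi$, so a constant feature realizes the prefix. The target stays unmarked and never enters $L$. By (T2), its two returns differ by at least $\gamma_0/3$.

Each unmarked state has logged mass at least $1/M$ and target mass $2/M$, so prefix ratios are at most $4K$. The logger enters each $G^j$ with probability at least $1/6$, so tail ratios are at most $4c_0$.

Condition on any prefix action sequence other than all zeros. Either the last action is nonzero, or the mark at stage $k-1$ is uniform. In both cases the entry law is $\frac13(L+G^0+G^1)$. The erased trajectory laws are therefore within $(2K)^{-(k-1)}+c_0\zeta$.

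### B.3 The testing bound

Fix $n\le K^a/(2c_0)$. In both constructions, the laws of $n$ erased trajectories are within $1/16+1/4$ in total variation.

Draw the marked subsets uniformly and independently across layers. Generate the marks, actions and tails of all trajectories first, and their interior identities afterward. Conditional on having no repetition, the identities in a layer form a uniform tuple of distinct states, whatever the marks are. The probability of a repetition tends to zero as $M\to\infty$.

For large $M$, the two averaged data laws are therefore at distance less than $1/2$. The returns do not depend on the marked subsets, and they differ by at least $\gamma_0/3>2\varepsilon$. An estimator with failure probability at most $1/4$ on every instance would force distance at least $1/2$. Hence $N>K^a/(2c_0)$. ∎

## C Constructing ambiguous tails

Fresh states are always available because each $\mathcal X_h$ with $h\ge2$ is infinite. We also use the following observation.

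**Lemma C.1.** *Suppose a tail at stage $h\ge2$ has two entry laws whose values agree on $\Pi$ but not on the full family. Then $k(\Pi)\ge h$.*

*Proof.* Precede the tail by reward-free single-state layers. At stage $h-1$, send action $0$ to one law and all other actions to the other. Use constant features before the tail and tabular features within it. These features realize $\Pi$, but they fail for the full family at stage $h-1$. ∎

### C.1 Splicing-closed families

Let $h$ be the stage described in Proposition 5.1(a). An action value is separately affine in each later decision rule. Expanding the rules after stage $h$ as affine combinations of rules in $\Pi$ shows that $k(\Pi)\le h$.

Suppose $h\ge2$. We construct an ambiguous tail at stage $h$ with $d_0=2$, $\gamma_0=1/2$ and $c_0=2$. Later layers are single reward-free states. The two features at stage $h$ are the reward tables of $M^0$ and $M^1$. The logger plays $0$ unless specified otherwise.

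**Policy families.** Since $\Pi_h$ does not span, some finitely supported functional $\sum_{s,a}w(s,a)\pi(a\mid s)$ is constant on $\Pi_h$ but not on all rules. Discard the states at which $w(s,\cdot)$ is constant. After shifting and scaling, $w(s,a)=L(s)r(s,a)$, where $L$ is a probability law and each $r(s,\cdot)$ has minimum $0$ and maximum $1$.

Let $c$ be the constant value of the functional. Replacing $r$ by $1-r$ if necessary, assume $c\ge1/2$.

In $M^\omega$, pay $\omega\,r(s,a)$ on the support of $L$. There the logger plays $0$ with probability $\zeta$, and otherwise plays a fixed action with $r(s,a)=0$. Let $G^j$ be a fresh state paying $jc$. Then $v^\pi(L)=\omega c=v^\pi(G^\omega)$ on $\Pi$, and (T2) to (T4) hold by construction.

**Mixture families.** Some nonzero, finitely supported $w$ satisfies $\sum_sw(s)\kappa(s)=0$ on $\Pi_h$. Scale it so that $w_+$ has mass one and $w_-$ has mass at most one. Put $L=w_+$.

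- On the support of $w_+$, action $0$ pays $(1+\omega)/2$ and the others pay $1/2$. The logger plays $0$ with probability $\zeta$ and $1$ otherwise.
- On the support of $w_-$, action $0$ pays $1$ and the others pay $\zeta$. The logger is uniform on $\{0,1\}$.

Let $G^1$ be $w_-$, with its missing mass placed on a fresh state paying $1$. Let $G^0$ be a fresh state paying $1/2$.

In $M^0$, both $L$ and $G^0$ have value $1/2$. In $M^1$,
$$v^\kappa(L)=1-\tfrac{1-\zeta}2\sum_s w_+(s)\kappa(s),\qquad v^\kappa(G^1)=1-\tfrac{1-\zeta}2\sum_s w_-(s)\kappa(s).$$
These agree on $\Pi$, which gives (T1). Again (T2) to (T4) hold by construction.

In both cases, some member of the full family separates $L$ from $G^1$ in $M^1$. Lemma C.1 gives $k(\Pi)=h$. This proves Proposition 5.1(a) and, with Proposition 4.2, the splicing-closed case of Theorem 3.1(ii). ∎

### C.2 Arbitrary binary families

**From depth to a polynomial.** Let $k=k(\Pi)\ge2$. Some instance and features realize $\Pi$ but fail for the full family at stage $k-1$. Hence some $w$ orthogonal to those features makes
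$$p(\kappa)=\sum_{s,a}w(s,a)\,q^\kappa_{k-1}(s,a)\tag{8}$$
vanish on $\Pi$ without vanishing identically.

Let "alt" denote action $1$ for a policy family and the logger's action law for a mixture family. Put $A_y=q^\kappa(y,\mathrm{alt})-q^\kappa(y,0)$. The performance-difference identity (Kakade & Langford, 2002) states that
$$q^\kappa(s,a)=q^e(s,a)+\sum_y\mathbb P^e(y\mid s,a)\,\kappa(y)A_y,$$
where $\mathbb P^e(y\mid s,a)$ is the probability that the target continuation visits the later state $y$.

Set $T_y=\kappa(y)A_y$ and $T_\bullet=1$. The identity expresses each $A_x$, and also $A_\circ:=p$, in the form
$$A_x=\sum_ym(x,y)\,T_y,\tag{9}$$
with coefficients independent of $\kappa$. Unrolling (9) shows that $p$ is a chain polynomial from stage $k$.

We now start from any nonzero chain polynomial $p$ from a stage $h\ge2$ that vanishes on $\Pi$. We define $A_x$ and $T_x$ by (9) and build an ambiguous tail at stage $h$.

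**Choosing a spine.** Since $e\in\Pi$, we have $m(\circ,\bullet)=p(0)=0$. Delete all nodes that lie on no source-to-sink path of nonzero edges. Starting at the sink, repeatedly move to a predecessor of smallest stage. This produces a path
$$\circ=y_0,\ y_1,\ \dots,\ y_r,\ y_{r+1}=\bullet,\qquad r\ge1.$$
Call $y_1,\dots,y_{r+1}$ the *spine*.

If $x$ has an edge into $y_j$, then $\mathrm{stage}(y_{j-1})\le\mathrm{stage}(x)<\mathrm{stage}(y_j)$. These intervals are disjoint, so *each node has an edge into at most one spine node*.

We can therefore choose signs $\epsilon_x$, backward in stage, so that $\epsilon_x\epsilon_ym(x,y)\ge0$ for every spine node $y$. Replace $m(x,y)$ by
$$\epsilon_x\epsilon_y\,c^{\,\mathrm{stage}(y)-\mathrm{stage}(x)}\,m(x,y),$$
with $c>0$ small enough that every row has $\ell_1$ norm at most $1/4$. This multiplies $p$ by a nonzero constant. Put $\gamma_0=\prod_{j=0}^rm(y_j,y_{j+1})>0$.

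**The tail $M^0$.** A subprobability vector on later nodes describes the outcome of an action. Mass on $\bullet$ is paid as an immediate reward. Mass on a state is carried to that state through fresh relays, at which all actions coincide and pay nothing. All remaining transition probability goes to a reward-free path. We give $\bullet$ the formal value one.

The logger plays $0$ with probability $\zeta$ at $y_1,\dots,y_r$ and with probability $1/2$ elsewhere. Otherwise it plays $1$, and any further actions copy action $1$. Put $\lambda_x=1$ for a policy family and $\lambda_x=b(1\mid x)\ge1/2$ for a mixture family. Policy $\kappa$ then plays $1$ at $x$ with probability $\lambda_x\kappa(x)$. Put $\lambda_\circ=1$ and $P_0(\cdot\mid\bullet)=0$.

Backward in stage, define the outcomes $P_0,P_1$ of actions $0,1$ by
$$\tilde m(x,z)=m(x,z)-\sum_ym(x,y)P_0(z\mid y),$$
$$P_1(\cdot\mid x)=\frac{\tilde m(x,\cdot)_+}{\lambda_x},\qquad P_0(\cdot\mid x)=\frac{\tilde m(x,\cdot)_-}{\lambda_x}.$$
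Inductively $\|\tilde m(x,\cdot)\|_1\le1/2$, so these are subprobability vectors. Set $L=P_1(\cdot\mid\circ)$ and $G^0=P_0(\cdot\mid\circ)$.

We claim that $v^\kappa(x)-\sum_zP_0(z\mid x)v^\kappa(z)=T_x$ for every node $x\ne\circ$. This holds at the sink. If it holds at all later nodes, then
$$\sum_z\tilde m(x,z)\,v^\kappa(z)=\sum_ym(x,y)\,T_y=A_x .$$
The left side of the claim equals $\lambda_x\kappa(x)\sum_z(P_1-P_0)(z\mid x)\,v^\kappa(z)$, which is $\kappa(x)A_x=T_x$. This proves the claim. The last display, applied at the source, gives
$$v^\kappa(L)-v^\kappa(G^0)=p(\kappa).\tag{10}$$

A second backward induction shows that $P_0(z\mid x)=0$ for every spine node $z$. Indeed, if this holds at later nodes, then $\tilde m(x,z)=m(x,z)\ge0$. So in $M^0$, action $0$ at a node never pays a reward and never leads to the spine. Also $G^0$ has no mass on the spine, and $P_1(y_{j+1}\mid y_j)\ge m(y_j,y_{j+1})$.

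**The tail $M^1$.** Change action $0$ at $y_1,\dots,y_r$ so that it copies action $1$.

In both tails, add fresh copies $y_1',\dots,y_r'$. Every action at $y_j'$ has outcome $P_1(\cdot\mid y_j)$, with spine states redirected to their copies. Let $G^1$ be $L$ with the same redirection.

*(T1).* Use tabular features, whose dimension does not depend on $\zeta$. In $M^0$, the required equality is (10). In $M^1$, backward induction shows that $y_j$ and $y_j'$ have equal values under every policy. Hence $L$ and $G^1$ do too.

*(T2).* From $G^0$ or $G^1$, the target never visits $y_1,\dots,y_r$, so its value is the same in both tails. That value is zero from $G^0$. From $G^1$, the path through the copies earns at least $\gamma_0$.

*(T3).* Take $c_0=2^H$. From $G^j$, each target path has logged probability at least $2^{-H}$ times its target probability. From $L$ in $M^0$, a target path meets at most one spine state, which costs one further factor $\zeta$. From $L$ in $M^1$, actions at spine states do not affect transitions. State occupancies are then within a factor $2^H$, and the current action costs at most $1/\zeta$.

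*(T4).* The tails differ only when action $0$ is logged at a spine state. This has probability at most $H\zeta\le c_0\zeta$.

Equation (10) and Lemma C.1 give $k(\Pi)\ge h$. Together with the first step, this proves Proposition 5.1(b). Taking $h=k(\Pi)$ and applying Proposition 4.2 completes the proof of Theorem 3.1(ii). The case $k=1$ is covered by the first paragraph of Section B. ∎

### C.3 Arbitrary action sets

It remains to prove the lower bound in Theorem 3.3. The case $k=2$ is covered at the start of Section B, so let $k\ge3$.

As in (8), there are an instance and a vector $w$ with $\|w\|_1=1$ such that $\langle w,q^\pi_{k-1}\rangle$ vanishes on $\Pi$ but not on all policies. The action values of a stochastic policy are a convex combination of those of deterministic policies. Hence some deterministic $e$ has $\gamma_0:=\langle w,q_{k-1}^e\rangle\ne0$. Change the sign of $w$ so that $\gamma_0>0$, and extend $e$ arbitrarily to all states.

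Let $O_1$ and $O_0$ be the reward-and-transition outcomes obtained by mixing the stage-$(k-1)$ pairs with weights $w_+$ and $w_-$, respectively. Send any missing mass to a reward-free path. The two outcomes have equal values on $\Pi$, and their values under $e$ differ by $\gamma_0$.

Replace layer $k-1$ by three fresh states $G^0,G^1,L$. Every action at $G^j$ has outcome $O_j$. At $L$, the target action has outcome $O_\omega$, and all other actions have outcome $O_0$. The logger follows $e$ except at $L$, where it takes the target action with probability $\zeta$.

With tabular features, (T1) to (T4) hold for $\Pi\cup\{e\}$ at stage $k-1$, with $c_0=2$. Proposition 4.2 gives the exponent $a(k-1)$. ∎
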